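# When Sums Help: The Computational Threshold of Missing Data Recovery in a Union and Sums of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how many columns are needed to complete a matrix efficiently when each column lies in one of $k$ low-dimensional subspaces of $\mathbb R^n$, or in the sum of two, and reveals polylogarithmically many entries. We identify a bottleneck quantity $\kappa$ of the pattern in which the subspaces overlap. When each subspace overlaps few others and $k\le\sqrt n$ or $\kappa\le n$, a polynomial-time method succeeds from about $n\kappa$ columns, and estimators of low coordinate degree fail with fewer. Every plain union has $\kappa\ge k^2/4$, although about $nk$ columns suffice statistically when no subspace is rare. Columns in sums, previously treated as outliers, can remove this gap. With connected local overlaps and one relatively frequent subspace, a fraction $p_{\rm sum}$ of such columns gives the threshold $nk/p_{\rm sum}$. For constant $p_{\rm sum}$, even a full-rank matrix is recovered in polynomial time at the information-theoretic limit, up to logarithmic factors.**

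***Index Terms*—Missing data recovery, union of subspaces, sum of subspaces, statistical–computational gap, low-degree estimators**

## I. Introduction

Sensors that monitor a large system record many local events. The measurements affected by one event lie in a low-dimensional subspace, and those affected by two events lie in a sum of two subspaces. Gao, Wang, Chow, Berger, and Seversky [1] introduced this "union and sums of subspaces" model for power system data. Building on [2], they showed that polylogarithmically many entries per column suffice to recover the matrix, even if it has full rank.

Their guarantee needs $n^{\Omega(\log n)}$ columns, of which only a vanishing fraction may lie in sums. For a union of $k$ subspaces of dimension $r$, the information-theoretic requirement is $O(krn)$ columns [3], and [1] attributes the difference to the proof technique. Two questions remain. Can an efficient method reach the information-theoretic limit? And what do the sums really cost?

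This paper shows that the two questions have a common answer. Suppose that a subspace is known. We can then collect the columns that contain it together with an unknown subspace. If overlaps are local, only a few unknown subspaces appear in this collection, and they are much easier to find there than in the whole matrix. Recovery can therefore spread from one subspace to the next.

Our first contribution is a polynomial-time method based on this idea, with an explicit guarantee for every overlap pattern in which each subspace occurs alone at least as often as in sums. The second is a lower bound showing that low-degree estimators stop where the spreading stops, up to logarithmic factors and the maximum number of overlaps. Thus a factor $k$ of the difference noted in [1] is intrinsic to these estimators for plain unions, and suitable sums remove it. Low-degree bounds are standard evidence of computational hardness [10]; they are not bounds against all polynomial-time algorithms.

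Section II gives the model. Section III presents the method and the theorems, and Section IV evaluates them on examples. Section V concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Problem formulation and assumptions

For $j\in[k]$, let $S^j$ be the span of $U^j\in\mathbb R^{n\times r}$. Let $\Pi_j$ be the orthogonal projector onto $S^j$, and let $H_j=U^j(U^j)^T$. We write $\|\cdot\|$ for Euclidean and operator norms.

The columns $\mathbf x_1,\dots,\mathbf x_N$ of $X$ are independent. Column $c$ has a *support* $T_c$, which is $\{j\}$ with probability $p_j>0$ and $\{i,j\}$ with probability $p_{ij}=p_{ji}$. In the two cases,
$$\mathbf x_c=U^j\boldsymbol\alpha\qquad\text{and}\qquad \mathbf x_c=\sqrt t\,U^i\boldsymbol\alpha+\sqrt{1-t}\,U^j\boldsymbol\alpha' .$$
Columns of the first kind are called *pure*. The vectors $\boldsymbol\alpha,\boldsymbol\alpha'$ are uniform on the unit sphere. The share $t$ has a fixed law on $[t_0,1-t_0]$, symmetric about $1/2$, with $t_0>0$. These variables are independent.

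Let $p_*=\min_jp_j$, $q_j=\sum_{i\ne j}p_{ij}$, and $p_{\rm sum}=\sum_{i<j}p_{ij}$. The *overlap graph* has an edge $ij$ whenever $p_{ij}>0$, and $\Delta$ is its maximum degree.

Each column is read $m\le n$ times. A *reading* consists of an independent uniform row index $a$ and the value
$$Y=\sqrt n\,(\mathbf x_c)_a+\text{noise}.$$
The noise is independent, with mean zero and variance at most $\sigma^2$. When $\sigma=0$ and $m\gg\log N$, readings can be simulated from entries observed independently with probability $2m/n$.

We use three assumptions.

**A1 (Coherence).** $\|\mathbf e_a^TU^j\|^2\le\mu r/n$ for all $a,j$, where $\mu\ge1$.

**A2 (Separation).** $\|(U^i)^TU^j-\mathbf 1_{i=j}I\|\le\theta$ for all $i,j$, and $\|\sum_jH_j\|\le K$ for a constant $K\ge1$.

**A3 (Pure columns).** $q_j\le p_j$ for all $j$.

If $kr=O(n)$ and the $U^j$ have independent $\mathcal N(0,1/n)$ entries, then with high probability A1 and A2 hold with $\mu=O(\log n)$, $\theta=O(\sqrt{(r+\log n)/n})$, and $K=O(1)$. In particular, $X$ may have full rank. Put $B^2=2\mu r+\sigma^2$. The method knows $r,B,K,t_0$, but not $k$ or the overlap pattern.

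We now define the threshold. Set $p_{0j}=p_j$, so that a pure column is a sum with an always known zero subspace. For a set $A\subsetneq[k]$ of known subspaces, define the *pools*
$$\mathcal C_0(A)=\{c:T_c\cap A=\emptyset\},\qquad \mathcal C_i(A)=\{c:T_c=\{i,l\}\text{ for some }l\notin A\}\quad(i\in A).$$
For $i\in A\cup\{0\}$ and $j\notin A$ with $p_{ij}>0$, the *dilution* of $j$ in pool $i$ is
$$d_{ij}=d_{ij}(A)=\frac{1}{p_{ij}}\sum_{l\notin A}p_{il}.$$
With $i,j$ ranging over these pairs, define
$$\kappa=\max_{A}\min_{i,j}\frac{d_{ij}}{p_{ij}},\qquad
\kappa_A=\min_{j}\Big(\sum_i\frac{p_{ij}}{d_{ij}}\Big)^{-1},\qquad
N_*=\max_A\min_{i,j}\frac{(n+d_{ij}^2)\,d_{ij}}{p_{ij}}. \tag{1}$$
Thus $\kappa$ is the cost of the cheapest exit from the worst set $A$. The upper bound uses $N_*$, and the lower bound uses $\kappa_A$.

**Proposition 1.** *Under A3,*
$$\kappa\ge\frac1{p_*},\qquad \frac{\kappa}{\Delta+1}\le\max_A\kappa_A\le\kappa,\qquad n\kappa\le N_*\le\kappa\big(n+\min(k^2,\kappa)\big).$$
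*The value $\kappa$ is the largest cost paid when one starts from $A=\emptyset$ and repeatedly adds the cheapest $j$. If $p_{\rm sum}=0$, then $\kappa\ge k^2/4$.*

### B. Motivation and connections to existing works

In a physical network, an event overlaps mainly with nearby events. This motivates overlap graphs of small degree.

For a fixed neighborhood radius, the noiseless guarantee of [1] requires $q_j/p_j=\tilde O(n^{-3})$, where $\tilde O$ hides logarithmic factors. A3 allows this ratio to be one. Our other assumptions are stronger than those of [1]: we use a smaller constant $\theta$, a bound on $K$, and a specific coefficient model.

Identifiability of a union from few columns is studied in [3], and tensor lifting in [4]. Dictionary learning from incomplete samples is treated in [5]. Polynomial sample sizes are known for related mixture problems, with large exponents [6]. We know of no earlier polynomial-time guarantee with $\tilde O(nk)$ columns and polylogarithmically many uniform entries per column when $k$ is a power of $n$.

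The closest lower bound is that of Even [7], who shows that missing entries create a low-degree gap in Gaussian mixture clustering; see [8], [9] for complete data. Our $nk^2$ bound for an equally weighted union is a subspace counterpart of that phenomenon. The dependence on the weights and overlaps, and the removal of the gap by sums, are the new findings.

Several techniques are borrowed. The lower bound adapts the cumulant method of [10], in the dual form of [11], to coordinate degree [12], and uses conditioning as in [8]. Subroutine 1 uses Gaussian contractions and a bound on a rectangular reshaping, following [15], [16]. The spreading resembles spatial coupling [13] and staircase learning [14]. Unlike in spatial coupling, the sampling here is uniform and is not designed.

## III. Missing Data Recovery Method and the Performance Guarantee

### A. Missing data recovery method

A reading gives the *probe* $\mathbf y=\sqrt n\,Y\mathbf e_a$. By A1, conditionally on $X$,
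$$\mathbb E\,\mathbf y=\mathbf x_c,\qquad \mathbb E\,\mathbf y\mathbf y^T\preceq B^2I. \tag{2}$$
Probes are combined by Minsker's *robust sum*, stated as Lemma 1 in the Appendix. The readings of each column are split into four equal groups.

Let $\delta$ be a small constant depending on $K,t_0$, and let $\ell=C_1rB^4\sqrt{\log N}$ for a large constant $C_1$. For symmetric $W$, let $\operatorname{top}(W)$ be the projector onto the eigenvectors of its $r$ largest eigenvalues.

For a subspace $V$, let $P_V$ be its projector. Let $\operatorname{Sym}(V)$ be the space of symmetric matrices with range in $V$, with the Frobenius inner product. For a linear map $\Psi$ on this space, put
$$\nu(\Psi)=\Big\|\sum_s\Psi(E_s)^2\Big\|^{1/2}=\big\|\mathbb E\,\Psi(G)^2\big\|^{1/2},$$
where $(E_s)$ is an orthonormal basis and $G$ is a standard Gaussian element. This is the spectral norm of $[\Psi(E_1)\ \Psi(E_2)\ \cdots]$, so Step (iii) below is a semidefinite program.

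> **Subroutine 1: Visit to a pool $\mathcal C=\mathcal C_i(A)$**
>
> Take six unused probes $\mathbf y_1,\dots,\mathbf y_6$ from group 2 of each column in $\mathcal C$. Let $Q=I$ if $i=0$, and $Q=I-\hat\Pi_i$ otherwise.
>
> (i) Form the robust sum of $\mathbf y_1\mathbf y_2^T$ over $\mathcal C$. Symmetrize it and multiply it by $Q$ on both sides to obtain $\hat M$.
>
> (ii) Let $V$ be spanned by the eigenvectors of $\hat M$ with eigenvalue at least $\delta^2\|\hat M\|$. Put $v=\dim V$ and $\epsilon=\ell\sqrt{(n+v^2)|\mathcal C|}$. If $\|\hat M\|<2\sqrt r\,\epsilon/\delta^2$, the visit **fails** and returns nothing.
>
> (iii) Project $\mathbf y_3,\dots,\mathbf y_6$ onto $V$. Let $\hat\Phi$ be the robust sum of the maps $W\mapsto\frac12(\mathbf y_3^TW\mathbf y_4)(\mathbf y_5\mathbf y_6^T+\mathbf y_6\mathbf y_5^T)$ on $\operatorname{Sym}(V)$. Let $\tilde\Phi$ minimize $\nu$ subject to $\|\tilde\Phi-\hat\Phi\|\le\epsilon$.
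>
> (iv) For $\lceil N^{1+1/\delta^2}\rceil$ independent Gaussian $G$, form the candidate $P=\operatorname{top}(\tilde\Phi(G))$ and its score $\langle P,\tilde\Phi(P)\rangle$.
>
> **Return:** $\operatorname{top}(\tilde\Phi(P))$ for every candidate whose score is at least $1-\sqrt\delta$ times the best score.

> **Subroutine 2: Labeling and refinement of a projector $P$**
>
> (i) If $\|P-\hat\Pi_i\|\le1/2$ for some $i\in A$, discard $P$. Otherwise add a new label $j$ to $A$.
>
> (ii) For every column, estimate $\|P\mathbf x_c\|$ from the robust average of $P\mathbf y$ over group 1. Declare $j\in T_c$ if the estimate exceeds $\sqrt{t_0}/2$, and $T_c=\{j\}$ if it exceeds $(1+\sqrt{1-t_0})/2$.
>
> (iii) Take two probes from group 3 of each pure column of $j$. Apply $\operatorname{top}$ to the symmetrized robust sum of $\mathbf y_1\mathbf y_2^T$ to obtain $\hat\Pi_j$.

> **Subroutine 3: Propagation and missing data recovery**
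>
> (i) Start with $A=\emptyset$. A nonempty pool is *due* if it has never been visited, if its last visit did not fail, or if its size has at least halved since that visit. While some pool is due, visit it and pass each output to Subroutine 2.
>
> (ii) Let $P_c$ project onto the sum of the estimated subspaces of column $c$. Return the robust average $\hat{\mathbf x}_c$ of $P_c\mathbf y$ over group 4.
>
> (iii) If $\sigma=0$, instead complete the first $n$ pure columns of each label by nuclear norm minimization on group 3. Then fit each column to its group 4 readings within the sum of the resulting subspaces.

### B. Performance analysis of the recovery method

In Theorems 1 and 3, the constants $C,\theta_0>0$ depend only on $K$ and $t_0$.

**Theorem 1.** *Assume A1–A3 with $\theta\le\theta_0$. Suppose that*
$$m\ge CB^4\log^2N,\qquad N\ge Cr^7B^8N_*\log N. \tag{3}$$
*With probability at least $1-C/n$, Subroutine 3 runs in time polynomial in $N$, identifies all supports up to relabeling, and achieves*
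$$\max_c\|\hat{\mathbf x}_c-\mathbf x_c\|\le C\Big(rB^2\sqrt{\frac{n\log N}{p_*N}}+B\sqrt{\frac{r\log N}{m}}\Big). \tag{4}$$
*If $\sigma=0$, all subspaces and all entries of $X$ are recovered exactly.*

For polylogarithmic $r$ and $B$, the theorem requires $\tilde O(N_*)$ columns. As usual, we treat eigendecompositions and convex programs as solved exactly. The exponent of the running time is a large constant, so the method is not intended as a practical one.

### C. Limits of recovery

For the lower bound, let the $U^j$ have independent $\mathcal N(0,1/n)$ entries. Let the noise be $\sigma\xi$, where $0<\sigma\le1$ and $\xi$ has density $\varphi(y)=\frac2\pi(1+y^2)^{-2}$. This density has mean zero and variance one, so Theorem 1 applies to this noise.

Fix $A\subsetneq[k]$ and a column $c_0$. The estimator receives the following *side information*:

- the row indices of all readings, and the matrices $U^i$ for $i\in A$;
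- for each column, the set $T_c\cap A$, whether $T_c\subseteq A$, and the coefficients of its components in $A$;
- the support $T_{c_0}$.

An estimator has *coordinate degree* $D$ if each of its entries is a sum of square-integrable functions, each depending on the side information and on at most $D$ reading values. This includes the square-integrable polynomials of degree $D$, also after any entrywise preprocessing.

**Theorem 2.** *Assume A3 and $D\ge1$. Put $\rho=C_2D^{36}m^2/(\sigma^{18}n)$, where $C_2$ is an absolute constant. If $N\le\kappa_A/(2\rho)$, then every estimator $\hat{\mathbf x}$ of coordinate degree $D$ satisfies*
$$\mathbb E\big[\|\hat{\mathbf x}-\mathbf x_{c_0}\|^2\,\big|\,T_{c_0}=T\big]\ge(1-2\rho)\frac{|T\setminus A|}{|T|}$$
*for every support $T$ of positive probability.*

The error $|T\setminus A|/|T|$ is obtained by returning the known components and ignoring all readings. If $D,m,1/\sigma$ are polylogarithmic, then $\rho=\tilde O(1/n)$. Hence, with fewer than $n\kappa_A/\operatorname{polylog}(n)$ columns, only a $\tilde O(1/n)$ fraction of the energy of any subspace outside $A$ is recovered. This holds for every $k$. If $N$ is smaller by a power of $n$, the failure extends to degrees that are a power of $n$.

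Without a restriction on computation, the bottleneck disappears.

**Theorem 3.** *Assume A1–A3 with $\theta\le\theta_0/r^2$. If $m\ge Cr^2B^4\log^2N$ and $N\ge Cr^7B^8(n/p_*)\log N$, an exponential-time method has the recovery guarantees of Theorem 1.*

The order $n/p_*$ is necessary up to logarithmic factors. If $N\le n/(8mp_*)$, the rarest subspace enters at most $n/4$ readings in expectation, so most of its rows do not affect the data.

Proposition 1 and the three theorems give the following summary.

**Corollary 1.** *Consider the random model above under A3. Let $kr=O(n)$ and $1/p_*\le n^{O(1)}$. Let $r$ and $1/\sigma$ be polylogarithmic, and let $m$ be a sufficiently large power of $\log n$. The statistical threshold is $\tilde\Theta(n/p_*)$ columns. If $\Delta$ is polylogarithmic and $\min(k^2,\kappa)=\tilde O(n)$, the computational threshold is $\tilde\Theta(n\kappa)$: above it a polynomial-time method succeeds, and below it every estimator of polylogarithmic coordinate degree fails.*

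In particular, if $p_*=\tilde\Theta(1/k)$ and $\Delta$ is polylogarithmic, the gap is absent exactly when $\kappa=\tilde O(k)$. This criterion holds throughout the range $kr=O(n)$.

## IV. Examples

We use the parameter regime of Corollary 1, with $p_j=\Theta(1/k)$ for $j\ge2$ and $p_1=\Omega(1/k)$. The statistical threshold is then $\tilde\Theta(nk)$.

Call the overlaps *local* if the overlap graph is connected, $\Delta=O(1)$, and the edges have equal weight. Call subspace 1 *frequent* if $p_1\ge k^{-1/2}$. Logarithmic factors are omitted in the table.

| Pattern | Lower bound on $N$ | Attained by Theorem 1 |
|---|---|---|
| No sums | $nk^2$ | for $k\le\sqrt n$ |
| Sums spread evenly over all pairs | $nk^2$ | for $k\le\sqrt n$ |
| Local overlaps, $p_1=\Theta(1/k)$ | $nk^2$ | for $k\le\sqrt n$ |
| Local overlaps, subspace 1 frequent, $p_{\rm sum}\ge1/k$ | $nk/p_{\rm sum}$ | for all $kr=O(n)$ |

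In the first two rows $\kappa_{\{1\}}=\Omega(k^2)$, and in the third $\kappa_\emptyset=\Omega(k^2)$. In all three, pool 0 gives $\kappa\le p_*^{-2}=O(k^2)$. The second row is the overlap pattern used in the synthetic experiments of [1].

In the last row, each edge has $p_{ij}=\Theta(p_{\rm sum}/k)$, so $\kappa_{\{1\}}=\Omega(k/p_{\rm sum})$. To bound $N_*$, first take $A=\emptyset$. The pair $(0,1)$ has dilution at most $\sqrt k$ and cost at most $(n+k)k$. Every other $A$ is left by an edge of dilution at most $\Delta$, which costs $O(nk/p_{\rm sum})$.

Consider a full-rank instance of the last row with $k=\Theta(n)$ and a small constant $p_{\rm sum}$. It is recovered in polynomial time from $\tilde O(n^2)$ columns. If the sums are discarded as outliers, low-degree estimators need $\tilde\Omega(n^3)$ columns.

## V. Conclusion

The number of columns needed for efficient recovery is governed by the worst bottleneck of the overlap pattern. Sums can lower this number by a factor $k$, down to the information-theoretic limit.

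Our bounds do not meet for every pattern. They can differ by the factor $\Delta+1$, and by the term $d_{ij}^2$ in (1) when both $k^2$ and $\kappa$ exceed $n$. Results for clustering in small dimension [9] suggest that some additional term is needed when $k$ is large. Theorem 2 also requires noise, and does not address methods that exploit exact arithmetic. Sums of more than two subspaces and the sharp dependence on $m$ and $r$ remain open.

## Appendix

Constants in $O(\cdot)$ depend only on $K$ and $t_0$, and not on $\delta$. We choose $\delta$ small, set $\theta_0=(\delta/K)^2$, and finally choose $C$ large. For matrices, $O(\cdot)$ refers to the operator norm. Taking traces in A2 gives $k\le2Kn$, and $\|\mathbf x_c\|\le2$ always holds.

### A. Proof of Proposition 1

For $A=[k]\setminus\{j\}$ all dilutions equal one, and the cheapest cost is $1/p_j$ by A3. The sum defining $\kappa_A$ has at most $\Delta+1$ terms, which gives the second claim.

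In a pair minimizing $d_{ij}/p_{ij}$, the index $j$ maximizes $p_{ij}$ for that $i$, so $d_{ij}\le k$. Also $d_{ij}p_{ij}\le1$, so $d_{ij}^2\le d_{ij}/p_{ij}\le\kappa$. The bounds on $N_*$ follow.

Each greedy cost is at most $\kappa$. Conversely, given $A$, consider the first greedy step that adds an index outside $A$. It starts from some $A'\subseteq A$, and $d_{ij}(A')\ge d_{ij}(A)$. Its cost is therefore at least the cheapest cost at $A$.

If $p_{\rm sum}=0$, number the indices in greedy order and put $R_j=\sum_{l\ge j}p_l$. Then $R_j\le\kappa p_j^2$, so
$$\sqrt{R_j}-\sqrt{R_{j+1}}\ge\frac{p_j}{2\sqrt{R_j}}\ge\frac1{2\sqrt\kappa}.$$
Summing over $j$ gives $\kappa\ge k^2/4$. □

### B. Proof of Theorem 1

We follow the steps of the method. Lemmas 2 and 3 are proved in Appendices C and D.

*1) Concentration.*

**Lemma 1** (Corollary 3.1 of [17]). *Let $S_1,S_2,\dots$ be finitely many independent random matrices with both dimensions at most $N^2$. Suppose that $\|\sum\mathbb E S_cS_c^T\|$ and $\|\sum\mathbb E S_c^TS_c\|$ are at most a known number $s^2$. There is a polynomial-time estimate, the robust sum, that is within $O(s\sqrt{\log N})$ of $\sum\mathbb ES_c$ with probability at least $1-N^{-5}$.*

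By (2), we may take $s^2=B^4n|\mathcal C|$ for second moments and $s^2=B^8v^2|\mathcal C|$ for the maps in Subroutine 1(iii). For a projector $P$ of rank at most $2r$, one group of readings estimates $P\mathbf x_c$ with error
$$O\big(B\sqrt{r\log N/m}\big). \tag{5}$$

Let $N_j=N_{0j}$ and $N_{ij}$ count the columns of each support. Condition (3) and Proposition 1 give $Np_*\ge Cr^7B^8n\log N$. There are $e^{O(n)}$ pairs $(i,A)$. By Chernoff bounds, with probability $1-O(e^{-n})$,
$$N_j\ge0.9Np_j,\qquad \sum_{l\in[k]\setminus\{j\}}N_{jl}\le\tfrac43N_j\qquad\text{for all }j, \tag{6}$$
and, for every $A$ and every pair in (1) with $Np_{ij}\ge Cn$,
$$N_{ij}\ge Np_{ij}/2,\qquad |\mathcal C_i(A)|\le3Nd_{ij}(A)\,p_{ij}. \tag{7}$$
We condition on such supports.

For a column in a pool, let $\mathbf z_c$ be the sum of its components outside $A$. The bounded differences inequality and the same union bound give, with probability $1-O(e^{-n})$,
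$$\Big\|\sum_{c\in\mathcal C}\big(\mathbf z_c^{\otimes s}-\mathbb E\,\mathbf z_c^{\otimes s}\big)\Big\|_F=O\big(\sqrt{n|\mathcal C|}\big),\qquad s=2,4, \tag{8}$$
for every pool. The same holds for the pure columns of each label, with $\mathbf z_c=\mathbf x_c$.

We first analyze a run in which an oracle supplies the labels in Subroutine 2(ii). Every robust sum in this run uses fresh readings. Step 4 shows that there are at most a constant times $N^2$ robust sums, so we may assume that all are accurate.

The pure columns of $j$ have expected second moment $N_jH_j/r$. By (8), Lemma 1, and the Davis–Kahan theorem,
$$\|\hat\Pi_j-\Pi_j\|\le\epsilon_j:=O\big(rB^2\sqrt{n\log N/N_j}\big)\le\delta. \tag{9}$$

*2) Moments of a pool.*

Fix a nonempty pool $\mathcal C=\mathcal C_i(A)$. Until Step 4, the indices $j,l$ lie outside $A$. Put $h=\mathbb Et^2\in[\frac14,\frac12]$ and define weights as follows:

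- for $i=0$, let $w_j=N_j+h\sum_{l\neq j}N_{jl}$ and $w_{jl}=(\frac12-h)N_{jl}$;
- for $i\ne0$, let $w_j=hN_{ij}$ and $w_{jl}=0$.

Let $w=\max_jw_j$. By (6),
$$\sum_{l\ne j}w_{jl}\le w_j/4. \tag{10}$$
Taking expectations over the coefficients, define
$$M=\sum_{c\in\mathcal C}\mathbb E\,\mathbf z_c\mathbf z_c^T,\qquad \Phi(W)=\sum_{c\in\mathcal C}\mathbb E\,(\mathbf z_c^TW\mathbf z_c)\,\mathbf z_c\mathbf z_c^T.$$
Then $M=\sum_jw_j'H_j/r$ with $w_j\le w_j'\le2w_j$, so $\|M\|\le2Kw/r$. On $\operatorname{Sym}(V)$, put $\Psi(W)=P_V\Phi(W)P_V$.

**Lemma 2.** *Suppose that (10) holds and $\theta\le(\delta/K)^2$.*

*(a) For every subspace $V$, $\nu(\Psi)=O(w/r^{3/2})$.*

*(b) Let $W$ be symmetric with $\|W-\Pi_j\|_F\le\tau\sqrt r$, where $\delta\le\tau\le1$. Then*
$$r\Phi(W)=w_j\Pi_j+R,\qquad \|R\|\le w_j/4+O(\tau w),\qquad \|R\Pi_j\|=O(\tau w). \tag{11}$$
*If $W$ is a rank-$r$ projector, then also $\langle W,\Phi(W)\rangle=w_j+O(\tau w)$.*

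*(c) Every rank-$r$ projector $P$ satisfies*
$$\langle P,\Phi(P)\rangle\le w\Big(1-\frac{\min_j\|P-\Pi_j\|_F^2}{24r}+O(\delta)\Big).$$

*3) A single visit.*

**Lemma 3.** *Assume (6), (8), (9) for the known subspaces, and accurate robust sums.*

*(a) If a visit does not fail, the following holds except with probability $ke^{-N/2}$. Every output is within $O(\delta^{1/4})$ of some $\Pi_j$ with $j\notin A$, and every $j$ with $w_j\ge(1-\delta)w$ is represented.*

*(b) For a constant $C_\delta$, the visit does not fail if*
$$w^2/|\mathcal C|\ge C_\delta\, r^5\ell^2\big(n+|\mathcal C|^2/w^2\big).$$

*4) Propagation.*

Distinct projectors $\Pi_j$ are at distance at least $1-O(\theta)$. Hence Subroutine 2 discards exactly the duplicates.

The weights of a pool do not increase as $A$ grows. A visit that does not fail reduces $w$ by a factor $1-\delta$, and $1/4\le w\le N$ for a nonempty pool. Its size halves at most $\log_2N$ times. Each pool is therefore visited $O(\delta^{-1}\log N)$ times. A column belongs to at most two pools during the run, so group 2 has enough readings. The running time is polynomial.

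Suppose that the loop stops with $A\ne[k]$. Let $(i,j)$ attain the minimum for $A$ in the definition of $N_*$, and write $d=d_{ij}(A)$. By (3) and (7), pool $i$ is nonempty. Since it is not due, its last visit failed, and its size was then less than twice its present size. At that visit,
$$w\ge Np_{ij}/8,\qquad |\mathcal C|\le6Ndp_{ij}.$$
Thus $|\mathcal C|/w\le48d$, and
$$\frac{w^2}{|\mathcal C|}\ge\frac{Np_{ij}}{384d}\ge\frac{C}{384}r^7B^8(n+d^2)\log N.$$
This contradicts Lemma 3(b). All subspaces are therefore found.

We now remove the oracle. The run above never uses group 1, so its $k$ retained projectors are independent of that group. By (5), each estimate in Subroutine 2(ii) is within $O(\delta^{1/4})$ of $\|\Pi_j\mathbf x_c\|$, except with total probability $kN^{-4}$. Up to $O(\theta)$, this norm is $0$ if $j\notin T_c$, is $1$ if $T_c=\{j\}$, and otherwise lies in $[\sqrt{t_0},\sqrt{1-t_0}]$. Every test agrees with the oracle, so the two runs coincide.

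*5) Recovery of the entries.*

We have $\|\mathbf x_c-P_c\mathbf x_c\|=O(\max_j\epsilon_j)$. Together with (5) and (9), this proves (4).

Let $\sigma=0$. We use the following case of Theorem 2 of [18]. An $n\times n$ matrix of rank $r$, with row and column coherences at most $\mu_0$, is the unique nuclear norm minimizer given $C'\mu_0^2r^2n\log^2n$ uniformly sampled entries, with probability $1-O(n^{-4})$.

By the matrix Chernoff bound [19], the first $n$ pure columns of $j$ satisfy $\sum\boldsymbol\alpha\boldsymbol\alpha^T\succeq\frac n{2r}I$, except with probability $re^{-n/(8r)}$. This probability is negligible because $n\ge m$. The submatrix then has rank $r$ and coherences $O(\mu)$.

Keep a Poisson$(m/8)$ number of group 3 readings in each of these columns. With probability $1-O(N^{-2})$ enough readings are available. Each entry is then observed independently with probability at least $m/(16n)$. The quoted theorem and a union bound recover every $S^j$.

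Finally, each sum $S^i+S^j$ has coherence $O(\mu)$. By the matrix Chernoff bound, with probability $1-O(N^{-2})$ the group 4 rows of every column determine that column within its subspace. □

### C. Proof of Lemma 2

Write $W_{jl}=(U^j)^TWU^l$, and let $\mathbf U$ concatenate the $U^j$ with $j\notin A$. Then $\|\mathbf U\|^2\le K$. The fourth moments of the sphere give $\Phi(W)=\mathbf U\Gamma\mathbf U^T$, with blocks
$$\Gamma_{jj}=w_j\frac{(\operatorname{tr}W_{jj})I+2W_{jj}}{r(r+2)}+\sum_{l\ne j}w_{jl}\frac{\operatorname{tr}W_{ll}}{r^2}I,\qquad \Gamma_{jl}=\frac{2w_{jl}}{r^2}W_{jl}\quad(l\neq j). \tag{12}$$
The norm of a symmetric block matrix is at most its largest row sum of block norms.

(a) Take $W=G$. The trace of $G_{jj}$ is Gaussian with variance at most $4r$. The bilinear form $G_{jl}$, evaluated at unit vectors, has variance at most $4$. A net argument gives $\mathbb E\|G_{jl}\|^2=O(r)$. By (10) and (12),
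$$\max_j\sum_l\big(\mathbb E\|\Gamma_{jl}\|^2\big)^{1/2}=O(w/r^{3/2}).$$
Cauchy–Schwarz bounds the block row sums of $\mathbb E\Gamma^2$ by the square of this quantity. The claim follows from $\Psi(G)^2\preceq KP_V\mathbf U\Gamma^2\mathbf U^TP_V$.

(b) For any symmetric $W'$, both $|\operatorname{tr}W'_{jj}|$ and $\|W'_{jl}\|$ are at most $2\sqrt r\|W'\|_F$. Hence
$$\|\Phi(W')\|=O\big(w\|W'\|_F/r^{3/2}\big).$$
We may therefore replace $W$ by $\Pi_j$ at a cost $O(\tau w)$ in $r\Phi(W)$. The $(j,j)$ block of $\Pi_j$ is $I+O(\theta)$, and its other blocks are $O(\theta)$. By (12),
$$r\Phi(\Pi_j)=w_jH_j+\sum_{l\ne j}w_{jl}H_l+O(\theta w).$$
Now (11) follows from (10), $H_j=\Pi_j+O(\theta)$, and $H_l\Pi_j=O(\theta)$. For a rank-$r$ projector $W$, the nuclear norm of $W-\Pi_j$ is $O(\tau r)$. This gives the last claim.

(c) Put
$$a_j=\frac{\operatorname{tr}P_{jj}}r,\qquad e_{jl}=a_ja_l+\frac{2\|P_{jl}\|_F^2}{r^2},\qquad \zeta=\frac r{r+2}\ge\frac13.$$
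Then $\sum_ja_j\le K$. Since $P_{jl}=(PU^j)^T(PU^l)$, we have $a_ja_l\le e_{jl}\le3a_ja_l$. By (12),
$$\langle P,\Phi(P)\rangle=\zeta\sum_jw_je_{jj}+\sum_{j\ne l}w_{jl}e_{jl}.$$
Let $J=\{j:a_j\ge\delta/K\}$. By (10), the terms with an index outside $J$ total $O(\delta w)$.

Since $|J|\le K^2/\delta$, we have $\|\sum_{j\in J}H_j\|\le1+|J|\theta\le1+\delta$. Consequently
$$\bar a:=\sum_{j\in J}a_j\le1+\delta,\qquad \sum_{j,l\in J}\|P_{jl}\|_F^2\le(1+\delta)^2r.$$
It follows that
$$\zeta\sum_{j,l\in J}e_{jl}\le\zeta\bar a^2+(1-\zeta)(1+\delta)^2\le\frac{\bar a^2}{12}+\frac{11}{12}+O(\delta).$$
Moreover, $w_{jl}\le w/4\le(\zeta-\frac1{12})w$. The terms with both indices in $J$ are thus at most
$$w\Big(\zeta\sum_{j,l\in J}e_{jl}-\frac1{12}\sum_{j\ne l\in J}a_ja_l\Big)\le w\Big(\frac{11}{12}+\frac1{12}\sum_{j\in J}a_j^2+O(\delta)\Big).$$
To finish, use $\sum_{j\in J}a_j^2\le(1+\delta)\max_ja_j$ and $\|P-\Pi_j\|_F^2=2r(1-a_j+O(\theta))$. □

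### D. Proof of Lemma 3

If $i\ne0$, then $\|Q(\mathbf x_c-\mathbf z_c)\|\le2\epsilon_i$. Replacing $Q\mathbf x_c$ by $Q\mathbf z_c$ changes the summed second and fourth moments by $O(\epsilon_i|\mathcal C|)$. Since $|\mathcal C|\le\frac43N_i$, this is $O(rB^2\sqrt{n|\mathcal C|\log N})$. If $i=0$, there is no change.

In Step (iii), $V$ lies in the range of $Q$. By (8) and Lemma 1, for large $C_1$,
$$\|\hat M-QMQ\|\le\ell\sqrt{n|\mathcal C|},\qquad \|\hat\Phi-\Psi\|\le\epsilon. \tag{13}$$
By (9) and A2, $(I-Q)\Pi_j=O(\delta)$ for $j\notin A$. Hence $w/(2r)\le\|QMQ\|\le2Kw/r$.

(b) For large $C_\delta$, the first error in (13) is at most $\delta^2w/(8r)$. Then $\|\hat M\|\ge w/(4r)$, and $QMQ$ has $v$ eigenvalues of size at least $\delta^2w/(8r)$. Its trace is at most $4|\mathcal C|$, so $v\le32r|\mathcal C|/(\delta^2w)$. The hypothesis now gives $2\sqrt r\,\epsilon/\delta^2\le w/(4r)$, and the visit does not fail.

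(a) Since the visit does not fail, (13) gives $\|\hat M\|=O(w/r)$ and $\epsilon=O(\delta^2w/r^{3/2})$. The map $\Psi$ is feasible in Step (iii). By Lemma 2(a),
$$\|\tilde\Phi-\Psi\|=O(\delta^2w/r^{3/2}),\qquad \nu(\tilde\Phi)=O(w/r^{3/2}). \tag{14}$$

Call $j$ *heavy* if $w_j\ge w/2$. The projector $Q'=Q-P_V$ satisfies $\|Q'MQ'\|=O(\delta^2w/r)$, by (13) and the definition of $V$. Since $M\succeq w_jH_j/r$, every heavy $j$ has $Q'\Pi_j=O(\delta)$. Therefore
$$(I-P_V)\Pi_j=O(\delta). \tag{15}$$

Let $j$ be heavy, and let $W\in\operatorname{Sym}(V)$ satisfy the hypothesis of Lemma 2(b). By (14) and (15), the matrix $r\tilde\Phi(W)$ also has the form (11). It is thus within $O(\tau w)$ of
$$w_j\Pi_j+(I-\Pi_j)R(I-\Pi_j),$$
whose $r$-th spectral gap is at least $w/4$ for small $\tau$. By the Davis–Kahan theorem,
$$\operatorname{top}\big(\tilde\Phi(W)+O(\tau w/r)\big)=\Pi_j+O(\tau). \tag{16}$$

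*Existence of candidates.* Take $W=P_V\Pi_jP_V$, for which $\tau=O(\delta)$. Write $G=\gamma W/\|W\|_F+G'$, where $\gamma$ is standard normal and independent of $G'$.

By the matrix Gaussian series bound [19], $\|\tilde\Phi(G')\|=O(\nu(\tilde\Phi)\sqrt{\log N})$ with probability at least $1/2$. Independently, $\gamma\ge\sqrt{\log N}/\delta$ with probability at least $N^{-1/\delta^2}$. On these events,
$$\frac{\|W\|_F}{\gamma}\,\tilde\Phi(G)=\tilde\Phi(W)+O(\delta w/r).$$
By (16), except with probability $ke^{-N/2}$, every heavy $j$ has a candidate within $O(\delta)$ of $\Pi_j$.

*Selection of candidates.* We take the eigenvectors in Step (iv) within $V$, which has dimension at least $r$ by (15). By (14), each score equals $\langle P,\Phi(P)\rangle+O(\delta w)$. Lemma 2(b) and (c) show that the best score is $w+O(\delta w)$. If $w_j\ge(1-\delta)w$, the candidate near $\Pi_j$ is therefore accepted.

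Conversely, an accepted $P$ has $\langle P,\Phi(P)\rangle\ge w-O(\sqrt\delta\,w)$. By Lemma 2(c), $\|P-\Pi_j\|_F=O(\delta^{1/4}\sqrt r)$ for some $j$. By Lemma 2(b), this $j$ is heavy. Applying (16) with $W=P$ proves both claims about the outputs. □

### E. Proof of Theorem 2

All constants in this proof are absolute.

*1) Reduction to one entry.*

Add an independent uniform row $a_0$ to the side information $\mathcal S$, and condition on $\mathcal S$. After the known components are subtracted, a reading $e$ at position $(a,c)$ becomes
$$Y_e=Z_e+\sigma\xi_e,\qquad Z_e=\langle\mathbf g_a,\boldsymbol\beta_c\rangle.$$
The $\mathbf g_a$ are independent standard Gaussian vectors formed from the rows of the unknown $U^j$. The coefficient vectors $\boldsymbol\beta_c$ are independent and symmetric, with block supports $T_c'=T_c\setminus A$. Each norm $\|\boldsymbol\beta_c\|\le1$ is determined by $\mathcal S$.

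The target is $Z_0=\langle\mathbf g_{a_0},\boldsymbol\beta_{c_0}\rangle$. Put $b=\|\boldsymbol\beta_{c_0}\|$. Then $\mathbb E[Z_0^2\mid\mathcal S]=b^2$ and $\mathbb E[b^2\mid T_{c_0}=T]=|T\setminus A|/|T|$. After averaging over $a_0$, the error in the theorem is the mean squared error for $Z_0$.

*2) A dual certificate.*

Given $Z_e$, the density of $Y_e$ with respect to $\varphi$ is
$$f_e(y)=\frac{\sigma^3(1+y^2)^2}{(\sigma^2+(y-Z_e)^2)^2}.$$
The inequality $1+(x+x')^2\le2(1+x^2)(1+x'^2)$ gives
$$\Lambda_e^{-1}\le f_e(y)\le\Lambda_e,\qquad \Lambda_e:=4(1+Z_e^2)^2/\sigma^3. \tag{17}$$
For a set $\mathcal I$ of readings, define the joint cumulant and the certificate
$$\chi_{\mathcal I}(y)=\operatorname{Cum}\big(Z_0,(f_e(y_e))_{e\in\mathcal I}\big),\qquad \Xi=\sum_{|\mathcal I|\le D}\frac{\chi_{\mathcal I}(Y_{\mathcal I})}{\prod_{e\in\mathcal I}f_e(Y_e)}.$$
Since $\int f_e\,d\varphi=1$, multilinearity gives $\int\chi_{\mathcal I}\,d\varphi(y_e)=0$ for $e\in\mathcal I$. Hence the term $\mathcal I$ of $\Xi$ has mean zero given all the $Z$'s and all readings other than $e$. Distinct terms are therefore orthogonal, and
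$$\mathbb E\,\Xi^2\le\sum_{|\mathcal I|\le D}\|\chi_{\mathcal I}\|_\infty^2\,\mathbb E\prod_{e\in\mathcal I}\Lambda_e. \tag{18}$$

Let $F$ depend on a set $\mathcal J$ of at most $D$ readings. Only the terms $\mathcal I\subseteq\mathcal J$ contribute to $\mathbb E\,\Xi F$. By the moment–cumulant recursion,
$$\mathbb E\,\Xi F=\int F\sum_{\mathcal I\subseteq\mathcal J}\chi_{\mathcal I}\;\mathbb E\!\!\prod_{e\in\mathcal J\setminus\mathcal I}\!\!f_e\;d\varphi^{\otimes\mathcal J}=\int F\;\mathbb E\Big[Z_0\prod_{e\in\mathcal J}f_e\Big]d\varphi^{\otimes\mathcal J}=\mathbb E\,Z_0F.$$
By linearity, every $F$ of coordinate degree $D$ satisfies
$$\mathbb E(F-Z_0)^2=b^2-2\,\mathbb E\,\Xi F+\mathbb EF^2\ge b^2-\mathbb E\,\Xi^2. \tag{19}$$

*3) Vanishing cumulants.*

We have $\chi_\emptyset=0$. For nonempty $\mathcal I$, view its readings and the target as $u=|\mathcal I|+1$ edges of a bipartite multigraph on $R$ rows and $s$ columns. A cumulant vanishes when its arguments split into two independent groups. We obtain $\chi_{\mathcal I}=0$ in three cases.

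- The graph is disconnected.
- Some row has degree one. Given everything else, the corresponding $Z_e$ is Gaussian with a variance fixed by $\mathcal S$. It is therefore independent of the other arguments.
- The target edge is a bridge. Negate all $\mathbf g_a$ and $\boldsymbol\beta_c$ on one side. This preserves the distribution and every other edge, but negates $Z_0$.

In the remaining cases, the graph is connected, contains a cycle, and has $R\le u/2$. Thus $\omega:=u-R$ satisfies
$$\omega\ge s,\qquad \omega\ge u/2. \tag{20}$$

*4) The remaining cumulants.*

Call a family of sets *linked* if its intersection graph is connected. For each of the $s$ columns, let $\tilde T_c$ be the union of $u$ independent copies of $T_c'$ given $\mathcal S$. Let $\eta_{\mathcal I}$ be the probability that the sets $\tilde T_c$ are linked. We claim that
$$\|\chi_{\mathcal I}\|_\infty\le b\,\big(O(u^5/\sigma^3)\big)^u\,\eta_{\mathcal I}. \tag{21}$$

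The law of total cumulance gives
$$\chi_{\mathcal I}=\sum_{\mathcal P}\operatorname{Cum}\big((\phi_L)_{L\in\mathcal P}\big).$$
Here $\mathcal P$ runs over the at most $u^u$ partitions of the edges, and $\phi_L$ is the cumulant of the arguments in $L$ given all supports. The variable $\phi_L$ depends only on the supports of the columns of $L$. It vanishes unless these supports are linked, because otherwise its arguments split into conditionally independent groups.

The expansion of a cumulant of order $u'$ into moments has coefficients of total absolute value at most $u'^{\,u'}$. Given the supports, $\|\Lambda_e\|_{L^u}=O(u^2/\sigma^3)$ and $\|Z_0\|_{L^u}\le b\sqrt u$. By (17) and Hölder's inequality,
$$\prod_{L\in\mathcal P}\sup|\phi_L|\le b\,u^u\big(O(u^2/\sigma^3)\big)^u.$$

The outer cumulant vanishes unless the blocks $L$ are connected through shared columns. In that case, expand it into products of at most $u$ moments, and realize each moment with a separate copy of the supports. The integrand is nonzero only if the columns of each block are linked in one of these copies. This forces all the $\tilde T_c$ to be linked. The two sums over partitions contribute at most $u^{2u}$, which proves (21).

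*5) Averaging over the side information.*

Let $\pi_j(c)=\mathbb P(j\in T_c'\mid\mathcal S)$ for $c\ne c_0$. In pool $i\in A$, it equals $1/d_{ij}$ if $p_{ij}>0$, and zero otherwise. In pool 0, it is at most $2p_j/\mathbb P(T_c\cap A=\emptyset)$ by A3. Averaging over the pool of $c$ gives
$$\mathbb E\,\pi_j(c)^2\le4\sum_i\frac{p_{ij}}{d_{ij}}\le\frac4{\kappa_A}. \tag{22}$$

If the $\tilde T_c$ are linked, the columns have an ordering that starts at $c_0$ and in which each set meets the union of the earlier sets. Fix an ordering. The square of its conditional success probability is the probability that it succeeds in two conditionally independent experiments.

Reveal the columns in this order, each with its pool and its sets in both experiments. Each of the two earlier unions has at most $2u^2$ elements. By a union bound, Cauchy–Schwarz, and (22), the next column meets both with probability at most
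$$(2u^2)^2\,u^2\max_{j,j'}\mathbb E\,\pi_j(c)\pi_{j'}(c)\le16u^6/\kappa_A.$$
There are at most $u^{s-1}$ orderings. A union bound over them and Cauchy–Schwarz give
$$\mathbb E\,\eta_{\mathcal I}^2\le(16u^8/\kappa_A)^{s-1}, \tag{23}$$
conditionally on the side information of column $c_0$.

Fix $u,R,s$. There are at most $N^{s-1}(um)^u$ sets $\mathcal I$ with these values of $u$ and $s$. The $u$ row indices take exactly $R$ distinct values with probability at most $u^un^{-\omega}$, independently of the pools. By (21) and (23), the expected contribution to (18) is at most
$$b^2\big(O(u^{14}m/\sigma^9)\big)^u\,n^{-\omega}\,(16u^8N/\kappa_A)^{s-1}.$$
Now use (20) and $u\le2D$. At most $2\omega^2\le4^\omega$ pairs $(u,s)$ correspond to each $\omega$. For large $C_2$,
$$\mathbb E\,\Xi^2\le b^2\sum_{\omega\ge1}\rho^\omega\max(1,N/\kappa_A)^{\omega-1}.$$
The theorem is trivial if $\rho>1/2$. Otherwise, the hypothesis on $N$ bounds the series by $2\rho$. Substituting in (19) and averaging over $b$ completes the proof. □

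### F. Proof of Theorem 3

We replace Subroutine 1 by an exhaustive search in pool 0. Put $\tau=\delta/r$. By the assumption on $\theta$, Lemma 2 applies with $\tau$ in place of $\delta$.

Take a $\tau$-net of the rank-$r$ projectors in operator norm, of size $\exp(O(nr\log(1/\tau)))$. For $P$ in the net, let $\hat e_c$ estimate $e_c=\|P\mathbf x_c\|$ from group 2. By (5), $|\hat e_c-e_c|\le\tau$ with probability at least $1-N^{-5}$. Define
$$\psi(e)=\min(e,2)^4\,\mathbf 1_{e\ge2\tau},\qquad \hat F_A(P)=\sum_{c\in\mathcal C_0(A)}\psi(\hat e_c).$$
When $|\hat e_c-e_c|\le\tau$, we have $|\psi(\hat e_c)-e_c^4|=O(\tau e_c^2)$. Indeed, either $\hat e_c<2\tau$ and $e_c\le3\tau$, or $2\tau\le\hat e_c\le2e_c$.

Condition on supports satisfying (6). Since $\sum_c\mathbb Ee_c^2=\langle P,M\rangle=O(w)$,
$$\mathbb E\hat F_A(P)=\langle P,\Phi(P)\rangle+O(\tau w).$$
The summands are independent and lie in $[0,16]$, and their total mean is $O(w)$. By Bernstein's inequality, a deviation of $\tau w$ has probability at most $2\exp(-\Omega(\tau^2w))$. Since $w\ge0.9Np_*$, we can take a union bound over the net and over all $A$.

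By Lemma 2(b), a maximizer $P$ of $\hat F_A$ then satisfies $\langle P,\Phi(P)\rangle\ge w-O(\tau w)$. By Lemma 2(c),
$$\|P-\Pi_j\|_F^2=O(r\tau)=O(\delta)$$
for some $j\notin A$. Pass $P$ to Subroutine 2, and repeat until pool 0 is empty. The removal of the oracle and the recovery of the entries proceed as in Steps 4 and 5 of Appendix B. □
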